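\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Short Proof of Polarization\\ on Connected Compact Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the polarization theorem of Sriramu, Gavalakis, Kontoyiannis and Wagner, for memoryless sources with finite conditional differential entropy on a connected, compact, metrizable abelian group. Its main tools are Pinsker's inequality and the intermediate value theorem. The proof also improves their bound on the fraction of indices whose conditional entropy is at least a fixed distance from zero, from $O((\log N)^{-1/12})$ to $O((\log N)^{-1/2})$ at block length $N$. Examples on the circle show that the exponent $1/2$ cannot be increased.
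\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform~\cite{arikan2009,arikan2010} turns $N$ independent and identically distributed (i.i.d.) bits $Y^N$ into a string $U^N$ in which, for large $N$, most symbols are either nearly uniform or nearly determined given their predecessors. The same holds over every alphabet of prime size, where the fraction of exceptional indices is polynomially small in $N$~\cite{GV,BGNRS}.

Ar{\i}kan~\cite[Example~5]{arikan2021} also considered sources on the circle $\mathbb T=\mathbb R/\mathbb Z$. Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{SGKW} recently proved that only the uniform extreme survives in that setting, and indeed on any connected, compact, metrizable abelian group. For a source with finite differential entropy, possibly given side information, they showed that the fraction of conditional entropies below any fixed negative level is $O((\log N)^{-1/12})$. Their proof starts from an entropy-jump inequality obtained in~\cite{GKSW} by methods of additive combinatorics. It extends that inequality to allow side information, and then analyzes the entropy martingale using three stopping times.

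Here we prove the theorem of~\cite{SGKW}, with its stated constant, without using any result from~\cite{SGKW} or~\cite{GKSW}. We obtain the entropy jump directly, side information included, by asking whether some translate of the source lies at average total variation distance exactly $1/2$ from it. One telescoping sum then takes the place of the stopping times.

The resulting bound (Theorem~\ref{thm:main} in Section~\ref{s:main}) is of order
\begin{equation}
\frac{1}{\sqrt{\log N}}.
\end{equation}
The entire proof is in Section~\ref{s:proof}. Section~\ref{s:examples}, which the proof does not need, shows that this order is attained by the cosine channel simulated in~\cite{SGKW}. All logarithms are natural.

\section{Entropy Jumps on Compact Groups}\label{s:jumps}

Let $(Z_1,Y_1)$ and $(Z_2,Y_2)$ be independent copies of a pair $(Z,Y)$, with $Y$ taking values in a group. Bounds on the speed of polarization typically rest on a lower bound for
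\begin{equation}
\Delta=h(Y_1+Y_2|Z_1,Z_2)-h(Y|Z).
\end{equation}
For connected, compact, metrizable abelian groups and finite $h(Y|Z)$, the estimate used in~\cite[Lemma~5]{SGKW} is $\Delta\ge\epsilon^5/34$ whenever $-h(Y|Z)\ge\epsilon$ and $0<\epsilon<1/8$. It is deduced from~\cite[Theorem~2.10]{GKSW}. The proof of the latter combines an entropic Ruzsa triangle inequality, a compact-group version of a result of Green, Manners and Tao~\cite{GMT}, a measurable selection theorem, and Kneser's sumset theorem.

In the same setting, Lemma~\ref{lem:jump} below gives
\begin{equation}
\Delta\ge\min\Big\{\frac{-h(Y|Z)}{2},\,\frac1{32}\Big\}.
\end{equation}
Let $a(t)$ be the total variation distance between the laws of $(Z,Y)$ and $(Z,Y+t)$. If $a$ takes the value $1/2$, then Pinsker's inequality forces $\Delta\ge1/32$. If it does not, then $a<1/2$ everywhere by connectedness, and in that case adding $Y_2$ at least halves the relative entropy from the uniform distribution.

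Several ideas in our argument come from earlier work. The $L_1$ distance between translates was used to obtain entropy jumps over prime alphabets by \c{S}a\c{s}o\u{g}lu~\cite{sasoglu} and by Guruswami and Velingker~\cite{GV}. Writing the jump as an average relative entropy of translates is also a first step in~\cite{GMT,GKSW}, and applying Pinsker's inequality to it is familiar from the study of random walks~\cite{EK}. The exclusion of intermediate overlaps between translates is in the spirit of classical arguments for sets that are nearly closed under addition; cf.~\cite{fournier}. The halving step is an instance of the fact that Dobrushin's coefficient bounds the contraction of relative entropy~\cite{cohen,DLM}, and we include its short standard proof. Finally, square-root potentials like the one in~\eqref{eq:psi} are commonly used for finite alphabets~\cite{GX,BGNRS}.

\section{Main Result}\label{s:main}

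Throughout, $\mathcal Y$ is a connected, compact, metrizable abelian group with Haar probability measure $\mu$. Integrals over $\mathcal Y$, densities and convolutions all refer to $\mu$. A random variable with density $f$ has entropy $-\int f\log f\le0$, and one without a density has entropy $-\infty$.

Let $X$ take values in a standard Borel space and $Y$ in $\mathcal Y$, and assume that
\begin{equation}
I_0:=-h(Y|X)<\infty .
\end{equation}
For $N=2^n$, let $(X^N,Y^N)$ consist of $N$ i.i.d.\ copies of $(X,Y)$. With $B_N$ denoting the bit-reversal permutation matrix, put
\begin{equation}\label{eq:transform}
U^N=Y^NB_N\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes n}.
\end{equation}
The quantity of interest is
\begin{equation}
\rho_n(\epsilon)=\frac{\big|\{i:-h(U_i|U_1^{i-1},X^N)\ge\epsilon\}\big|}{2^n}.
\end{equation}

\begin{theorem}\label{thm:main}
If $n\ge1$ and $0<\epsilon<\min\{I_0,\frac18\}$, then
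\begin{equation}\label{eq:main}
\rho_n(\epsilon)\le\frac{140\,I_0}{\epsilon\sqrt n}.
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\rho_n(\epsilon)\le\frac{4\,I_0^{1/6}}{(n\epsilon^{10})^{1/12}}.
\end{equation}
\end{theorem}

The bound~\eqref{eq:old} is~\cite[Theorem~1]{SGKW}. It follows from~\eqref{eq:main} because $\rho_n(\epsilon)\le\rho_n(\epsilon)^{1/6}$, $140<4^6$ and $\epsilon^{10}\le\epsilon^2$.

\section{Proof}\label{s:proof}

We first recall Ar{\i}kan's martingale~\cite{arikan2009,arikan2010}. By a \emph{channel} we mean a pair $W=(Z,Y)$, with $Z$ in a standard Borel space and $Y$ in $\mathcal Y$, and we write $h(W)=h(Y|Z)$.

\begin{definition}[One polarization step]\label{def:step}
Given independent copies $(Z_1,Y_1)$ and $(Z_2,Y_2)$ of a channel $W$ with finite $h(W)$, set
\begin{align}
W_0&=\big((Z_1,Z_2),\,Y_1+Y_2\big),\\
W_1&=\big((Z_1,Z_2,Y_1+Y_2),\,Y_2\big),\\
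\Delta(W)&=I(Y_2;Y_1+Y_2|Z_1,Z_2).
\end{align}
\end{definition}

Expanding the mutual information in its two possible ways gives
\begin{equation}\label{eq:step}
\Delta(W)=h(W_0)-h(W)=h(W)-h(W_1).
\end{equation}
In particular $0\le\Delta(W)\le-h(W)$, and both new channels have finite entropy.

If $U'$ and $U''$ are the transforms~\eqref{eq:transform} of the two halves of a block of length $2N$, then the transform of the whole block is
\begin{equation}\label{eq:recursion}
U_{2i-1}=U_i'+U_i'',\qquad U_{2i}=U_i''.
\end{equation}
Start from $W=(X,Y)$ and iterate Definition~\ref{def:step}. By~\eqref{eq:recursion} and induction, the channel $((X^N,U_1^{i-1}),U_i)$ is $W_{b_1\cdots b_n}$, up to a relabeling of the conditioning variable, where $b_1\cdots b_n$ is the binary expansion of $i-1$. Now let $b_1,b_2,\ldots$ be independent fair bits and put $I_k=-h(W_{b_1\cdots b_k})$. Then
\begin{equation}
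\rho_n(\epsilon)=\Pr(I_n\ge\epsilon).
\end{equation}

Let $M_k=I_k/\epsilon$. By~\eqref{eq:step}, given the first $k$ bits, $M_{k+1}$ equals $M_k\pm d_k$ with equal probabilities, where $d_k=\Delta(W_{b_1\cdots b_k})/\epsilon$. Thus $(M_k)$ is a nonnegative martingale, and each $M_k$ takes finitely many values. Since $\epsilon<1/8$, Lemma~\ref{lem:jump} below yields
\begin{equation}\label{eq:increments}
\tfrac14\min\{M_k,1\}\le d_k\le M_k .
\end{equation}

Put $\lambda=4/\sqrt n$ and, for $x\ge0$, define
\begin{align}
w(x)&=\min\{\sqrt x,1\},\\
\psi(x)&=128\sqrt x+2n(1-e^{-\lambda x}).\label{eq:psi}
\end{align}
We claim that, whenever $\frac14\min\{x,1\}\le d\le x$,
\begin{equation}\label{eq:drift}
\psi(x)-\frac{\psi(x+d)+\psi(x-d)}2\ge w(x)-\lambda x.
\end{equation}
This is trivial at $x=0$. Both terms of $\psi$ are concave, so each contributes a nonnegative amount to the left side. If $0<x\le1$, then $r=d/x\in[\frac14,1]$, and the first term contributes
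\begin{equation*}
128\sqrt x\,\Big(1-\frac{\sqrt{1+r}+\sqrt{1-r}}2\Big)\ge16r^2\sqrt x\ge\sqrt x .
\end{equation*}
If $x>1$, then $d\ge\frac14$, and the second term contributes
\begin{equation*}
2ne^{-\lambda x}\big(\cosh(\lambda d)-1\big)\ge16d^2e^{-\lambda x}\ge1-\lambda x .
\end{equation*}
This proves~\eqref{eq:drift}.

As $w$ is concave, $E[w(M_k)]$ is nonincreasing in $k$. Hence~\eqref{eq:increments} and~\eqref{eq:drift} give, for each $0\le k<n$,
\begin{align}
\rho_n(\epsilon)&\le E[w(M_n)]\le E[w(M_k)]\nonumber\\
&\le E[\psi(M_k)]-E[\psi(M_{k+1})]+\lambda M_0 .
\end{align}
Averaging over $k$, and using $\psi\ge0$ and $1-e^{-\lambda x}\le\lambda x$, we find
\begin{equation}
\rho_n(\epsilon)\le\frac{\psi(M_0)}n+\lambda M_0
\le\frac{128\sqrt{M_0}}n+\frac{12M_0}{\sqrt n}.
\end{equation}
Since $M_0=I_0/\epsilon>1$, the right side is at most $140M_0/\sqrt n$, which is~\eqref{eq:main}.\hfill$\Box$

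\medskip
It remains to establish the entropy jump.

\begin{lemma}\label{lem:jump}
Every channel $W$ with finite $h(W)$ satisfies
\begin{equation}
\Delta(W)\ge\min\Big\{\frac{-h(W)}2,\,\frac1{32}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $f^t(y)=f(y-t)$ for translates, and
\begin{equation*}
\TV(p,q)=\int(p-q)_+=1-\int\min\{p,q\}
\end{equation*}
for the total variation distance between two densities. For $j=1,2$, let $f_j$ be the conditional density of $Y_j$ given $Z_j$, which exists because $h(W)$ is finite. Then $f_1$ and $f_2$ are i.i.d.\ random densities, and $g=f_1*f_2$ is the conditional density of $Y_1+Y_2$ given $(Z_1,Z_2)$. Define
\begin{equation}
a(t)=E\big[\TV(f_1,f_1^t)\big],\qquad t\in\mathcal Y.
\end{equation}
Translation is continuous in $L_1(\mu)$, so $a$ is continuous by bounded convergence. Also, $a(0)=0$. Since $\mathcal Y$ is connected, one of the following two cases occurs.

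\smallskip
\emph{Case 1: $a(t)=1/2$ for some $t$.}
Given $Z_1$, $Z_2$ and $Y_2=y$, the sum $Y_1+Y_2$ has density $f_1^y$. With $\varphi(y)=\TV(f_1^y,g)$, Pinsker's inequality $D(p\|q)\ge2\,\TV(p,q)^2$ and Jensen's inequality give
\begin{equation}\label{eq:pinsker}
\Delta(W)=E\!\int\! D(f_1^y\|g)f_2(y)\,dy\ge2\Big(E\!\int\!\varphi f_2\Big)^2.
\end{equation}
For every $y$, the triangle inequality gives
\begin{equation*}
\TV(f_1,f_1^t)=\TV(f_1^y,f_1^{y+t})\le\varphi(y)+\varphi(y+t).
\end{equation*}
Multiply by $\min\{f_2(y),f_2(y+t)\}$ and integrate over $y$ to get
\begin{equation}
\TV(f_1,f_1^t)\big(1-\TV(f_2,f_2^t)\big)\le2\int\varphi f_2 .
\end{equation}
The two factors on the left are independent, and each has mean $1/2$. Therefore $E\int\varphi f_2\ge1/8$, and~\eqref{eq:pinsker} yields $\Delta(W)\ge1/32$.

\smallskip
\emph{Case 2: $a(t)<1/2$ for all $t$.}
We first show that every fixed $u\in L_1(\mu)$ with $\int u\le0$ satisfies
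\begin{equation}\label{eq:contract}
E\int(u*f_2)_+\le\frac12\int u_+ .
\end{equation}
We may assume that $m=\int u_+>0$. Let $p$ and $q$ be the densities proportional to the positive and negative parts of $u$. Then $u\le m(p-q)$ because $\int u\le0$, so
\begin{equation*}
u*f_2\le m\iint p(s)q(t)\,(f_2^s-f_2^t)\,ds\,dt .
\end{equation*}
Since $E\int(f_2^s-f_2^t)_+=a(t-s)<1/2$, convexity of the positive part gives~\eqref{eq:contract}.

Next, with $s_\gamma=\operatorname{sgn}(\gamma-1)$, direct integration shows that for $x\ge0$,
\begin{equation}\label{eq:taylor}
x\log x-x+1=\int_0^\infty\big(s_\gamma(x-\gamma)\big)_+\frac{d\gamma}\gamma .
\end{equation}
Conditionally on $Z_1$, apply~\eqref{eq:contract} to $u=s_\gamma(f_1-\gamma)$, for which $\int u=-|\gamma-1|$ and $u*f_2=s_\gamma(g-\gamma)$. Then average over $Z_1$ and integrate against $d\gamma/\gamma$. By~\eqref{eq:taylor} and Tonelli's theorem,
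\begin{equation*}
-h(W_0)=E\!\int\! g\log g\le\frac12E\!\int\! f_1\log f_1=\frac{-h(W)}2 .
\end{equation*}
By~\eqref{eq:step}, this says that $\Delta(W)\ge-h(W)/2$.
\end{proof}

\begin{remark}{\em
Connectedness was used only to ensure that $a$ cannot skip the value $1/2$. It cannot be dropped from the lemma. If $Z$ is constant and $Y$ is uniform on a proper open subgroup, then $a$ takes only the values $0$ and $1$, and $\Delta(W)=0$ although $h(W)<0$.
}\end{remark}

\section{Examples}\label{s:examples}

It was observed in~\cite[Section~V]{SGKW} that, in the worst case, $\rho_n(\epsilon)$ decays no faster than $1/\log N$. We now show that the worst-case order is exactly that of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $\mathcal Y=\mathbb T$ and $Y=V+G \bmod 1$, where $G$ is a centered Gaussian with variance $\sigma^2>0$, independent of $(X,V)$. For every fixed $\epsilon$ with $0<\epsilon<\min\{I_0,\frac18\}$, we have $\rho_n(\epsilon)=\Theta(n^{-1/2})$ as $n\to\infty$.
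\end{proposition}

\begin{proof}
The sum of a unimodal density over a translate of $\mathbb Z$ is at most $1$ plus its maximum. So a Gaussian with variance $v$, reduced modulo $1$, has density at most $1+(2\pi v)^{-1/2}$. In particular $I_0<\infty$, and Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $T^N$ be the transform~\eqref{eq:transform} of $G^N$, computed over $\mathbb R$. The variables $(X^N,V^N,T_1^{i-1})$ determine $(X^N,U_1^{i-1})$. Given them, $U_i$ is a Gaussian with variance $\operatorname{Var}(T_i|T_1^{i-1})$, reduced modulo $1$. Under~\eqref{eq:recursion}, such a conditional variance $v$ is replaced by $2v$ and $v/2$. Since conditioning reduces entropy,
\begin{equation}\label{eq:envelope}
I_k\le\log\big(1+c\,2^{S_k/2}\big),\qquad c=(2\pi\sigma^2)^{-1/2},
\end{equation}
where $S_k=\sum_{j\le k}(2b_j-1)$ is a simple random walk.

Let $\delta=(I_0-\epsilon)/2$, and fix an integer $\ell\ge1$ with $c\,2^{-\ell/2}\le\min\{\delta,1\}$. Put $R_k=\ell+S_k$ and $\tau=\inf\{k:R_k=0\}$. By~\eqref{eq:envelope}, we have $I_\tau\le\delta$ on $\{\tau\le n\}$, and $I_n\le\log(1+2^{R_n/2})\le R_n$ on $\{\tau>n\}$. Optional stopping gives
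\begin{equation*}
I_0=E[I_{n\wedge\tau}]\le\delta+\epsilon+E\big[R_{n\wedge\tau}\,\mathbb I\{I_n\ge\epsilon\}\big].
\end{equation*}
By the Cauchy--Schwarz inequality, and because $R_k^2-k$ is a martingale,
\begin{equation*}
\delta^2\le\rho_n(\epsilon)\,E[R_{n\wedge\tau}^2]=\rho_n(\epsilon)\big(\ell^2+E[n\wedge\tau]\big).
\end{equation*}
The reflection principle gives $\Pr(\tau>k)=\Pr(-\ell<S_k\le\ell)=O(k^{-1/2})$. Hence $E[n\wedge\tau]=O(\sqrt n)$, and the lower bound follows.
\end{proof}

For instance, let $Y$ be obtained from $X\in\mathbb T$ by adding independent noise with density $1+\alpha\cos(2\pi\theta)$, where $0<|\alpha|<1$. This noise is distributed as the sum modulo $1$ of a variable with density $1+\operatorname{sgn}(\alpha)\cos(2\pi\theta)$ and an independent centered Gaussian with $e^{-2\pi^2\sigma^2}=|\alpha|$. Pinsker's inequality gives $I_0\ge2\alpha^2/\pi^2$, so Proposition~\ref{prop:lower} covers the parameters $\alpha=0.98$ and $\epsilon=0.05$ used in~\cite{SGKW}. The simulations reported there suggest a rate near $1/\log N$ at moderate block lengths. As $N\to\infty$, the fraction of unpolarized indices in that example is of order $1/\sqrt{\log N}$.

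\end{document}
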